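\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\risk}[1]{\underline{#1}}

\title{Convex Calibration Dimension of Local Structured Losses\\ via Marginal Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
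\maketitle

\begin{abstract}
The convex calibration dimension of a discrete loss is the number of real outputs needed by a consistent convex surrogate.
In structured prediction, its growth with the number $k$ of predicted items has been known only for particular losses.
We determine this growth for every local loss, in which each item takes a value in a fixed finite set and each label applies one of finitely many cost functions to a bounded number of items.
Unless a constant prediction is always optimal, the dimension is $\Theta(k^e)$ for an integer $e\geq 1$, which can be computed by linear programs that do not depend on $k$.
The upper bound is attained by a polyhedral surrogate that generalizes the Lov\'asz extension and has a linear regret bound.
The lower bound holds for all convex surrogates and all links, with no complexity assumption.
For rational costs, the dimension is $O(k)$ exactly on the tractable side of the Thapper--\v{Z}ivn\'y dichotomy for valued constraint satisfaction.
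As an application, we show that the price of abstention built into the Lov\'asz hinge is the highest one compatible with linear dimension, unless the underlying set function is modular.
\end{abstract}

\noindent\textbf{Keywords:} Structured Prediction, Consistency, Convex Calibration Dimension, Polyhedral Loss, Valued Constraint Satisfaction

\section{Introduction}

A structured prediction assigns values to many items at once: classes to pixels, grades to documents, or clusters to records.
The feedback often concerns a few items at a time, as when an annotator marks an image patch, prefers one document to another, or declares two records to be the same.
Since the resulting loss is discrete, one usually trains a model with $d$ real outputs on a convex surrogate, and converts the outputs to a prediction with a link function.
The least $d$ for which this procedure can be statistically consistent is the \emph{convex calibration dimension} of the loss \citep{ra16}.
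With $k$ items, it tells us whether a few scores per item suffice, or whether the model must score pairs, triples, or larger groups.

Two general bounds are due to \citet{ra16}.
The dimension is at most the rank of the loss matrix, and at least the affine rank of the predictions that tie for optimality under any one label distribution.
\citet{ffw20,ffw21} develop related tools for embeddings and for property elicitation.
By finding a distribution with enough ties, one can show that the rank has the right order for pairwise disagreement and average precision \citep{ra16}, for the $F_1$ loss \citep{zhang26f1}, and for the Jaccard loss \citep{zhang26jac}.
Yet the rank can also be far too large, as it is for classification with an abstain option \citep{rta15}.
It has remained open which structured losses admit surrogates of dimension much smaller than their rank, and how much smaller it can be.

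Our starting point is the analysis by \citet{ffn25} of the Lov\'asz hinge \citep{yb18}, which has two parts.
First, the hinge is a convex extension whose expected value is always minimized on $\{-1,0,1\}^k$.
It is therefore consistent, in only $k$ dimensions, for a target that may abstain on individual items.
Second, it is inconsistent for the target without abstention unless that target is modular, which they prove by flipping signs at a symmetric label distribution.
We show that these two arguments, suitably generalized, are exhaustive.
For every local loss and every $e\geq1$, either a convex extension to the marginals of order $e$ is consistent, or a symmetric distribution forces dimension $\Omega(k^{e+1})$ on all convex surrogates.

To decide between the two cases we use fractional polymorphisms, a tool from valued constraint satisfaction \citep{ccj06}.
Symmetric fractional polymorphisms characterize when the basic linear programming relaxation is exact \citep{ktz15}, and all other finite-valued problems are NP-hard \citep{tz16}.
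For losses with a symmetric fractional polymorphism, our upper bound also follows by combining the first of these results with the embedding framework of \citet{ffw24}.
To our knowledge, the exponent defined here, the surrogates for intermediate exponents, and the matching lower bounds are new.
A connection between hardness and surrogate design was already drawn for ranking by \citet{dmj10}.
For binary items, polynomial degree also governs the conditional compression bounds of \citet{jw20}.

After defining local losses (\S~\ref{sec:background}), we introduce the exponent and state the classification (\S~\ref{sec:main}).
We then show that symmetry produces many independent ties, and that the exponent limits how these ties interact (\S~\ref{sec:ties}).
These facts yield both the surrogate with its link (\S~\ref{sec:upper}) and the matching lower bound (\S~\ref{sec:lower}).
Finally, we apply the classification to binary items, to the price of abstention, and to losses of unbounded arity (\S~\ref{sec:consequences}).

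\section{Background}\label{sec:background}

This section fixes notation, defines the class of target losses, and recalls the facts we need about calibration.
A table of notation and all omitted proofs appear in \S~\ref{app:proofs}.

\subsection{Notation}

Write $[k]=\{1,\ldots,k\}$, and let $\Delta(X)$ be the set of distributions on a finite set $X$.
A function $f:X_1\times\cdots\times X_r\to\reals$ has \emph{degree at most $e$} if it is a sum of functions that each depend on at most $e$ coordinates.
On $\{0,1\}^r$, and hence for set functions, this is the degree of the multilinear polynomial representing $f$.

For points $a,b$ of the product and $T\subseteq[r]$, let $[a,b]_T$ agree with $b$ on $T$ and with $a$ elsewhere.
The \emph{mixed difference} of $f$ along $S\subseteq[r]$ is
\[
  \partial_S f(a,b)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f([a,b]_T)~.
\]
We call $|S|$ its order, and the points $[a,b]_T$ for $T\subseteq S$ its corners.

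\begin{lemma}\label{lem:degree}
A function has degree at most $e$ if and only if all its mixed differences of order $e+1$ vanish.
\end{lemma}

\subsection{Local losses}\label{sec:local}

Fix a finite set $D$ of values and a finite nonempty indexed family $\F$ of cost functions $f:D^r\to\reals_+$.
Functions of smaller arity are included by adding arguments that they ignore.

\begin{definition}[Local loss]
For a finite set $U$ of items, the predictions are the maps $x\in D^U$, the labels are $\Y_U=\F\times U^r$, and
\[
  \ell\bigl(x,(f,i_1,\ldots,i_r)\bigr)=f(x_{i_1},\ldots,x_{i_r})~.
\]
An item may occur more than once in a label.
We write $\ell^\F_k$ for this loss when $U=[k]$.
\end{definition}

It is convenient to leave label distributions unnormalized.
A \emph{weighting} on $U$ is a vector $w\in\reals_+^{\Y_U}$, and it is \emph{positive} if all its entries are.
We write $\ell(x;w)=\sum_y w_y\ell(x,y)$, denote the Bayes risk by $\risk\ell(w)=\min_x\ell(x;w)$, and let $\opt(w)$ be the set of minimizers.
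For $\nu\in\Delta(D^U)$ we set $\ell(\nu,y)=\E_{x\sim\nu}\ell(x,y)$.

We use two operations on weightings.
First, as there are finitely many predictions,
\begin{equation}\label{eq:priority}
  \opt(Kw+w')\subseteq\opt(w)\quad\text{for all sufficiently large }K~.
\end{equation}
Second, a map $\rho:U\to U'$ carries $w$ to a weighting $\rho_*w$ on $U'$, by applying $\rho$ to the items of each label and adding the weights of labels that collide.
Then
\begin{equation}\label{eq:push}
  \ell(x;\rho_*w)=\ell(x\circ\rho;w)\quad\text{for all }x\in D^{U'}~.
\end{equation}
We say $w$ is \emph{invariant} under a permutation $\rho$ of $U$ if $\rho_*w=w$.
In that case $x\in\opt(w)$ implies $x\circ\rho\in\opt(w)$.

A value $a\in D$ is \emph{redundant} if every weighting, on every item set, has an optimal prediction that avoids $a$.
Deleting a redundant value leaves the Bayes risk unchanged.
Following the constraint satisfaction literature \citep{hkp14,tz16}, we call $\F$ a \emph{core} if it has no redundant value.
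Every family reduces to a core by deleting redundant values one at a time.

\subsection{Running examples}\label{sec:examples}

Pairwise preferences between graded items, and must-link or cannot-link constraints between clustered items, give local losses with $r=2$.
We will follow two examples of higher arity.

\subsubsection{Abstention at a price}

Let $D=\{-1,0,1\}$, where $0$ means abstaining on an item.
Let $h:2^{[r]}\to\reals_+$ be a nonzero polymatroid, that is, an increasing submodular function with $h(\emptyset)=0$.
For a price $\alpha\in(0,1]$, the family $\F_{h,\alpha}$ has one function for each annotation $s\in\{-1,1\}^r$, namely
\begin{equation}\label{eq:abstain}
  f_s(v)=(1-\alpha)\,h(\{j:v_js_j<0\})+\alpha\,h(\{j:v_js_j\leq0\})~.
\end{equation}
At $\alpha=1/2$, the function $2f_s$ is the structured abstain loss of \citet{ffn25} on the $r$ annotated items.

\subsubsection{Three grades}

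Let $D=\{0,1,2\}$ and $2\leq m\leq r$.
The family $\F_{m,r}$ consists of the functions $x_1$ and $2-x_1$ together with
\[
  f(x)=\prod_{j=1}^m\ind{x_j\geq1}+\sum_{j=1}^r|x_j-1|~,\qquad
  f'(x)=1-\prod_{j=1}^r\ind{x_j=2}+\sum_{j=1}^r|x_j-1|~.
\]
Because of $f'$, the loss matrix has rank $\Theta(k^r)$.
We will see that the dimension is $\Theta(k^m)$.

\subsection{Calibration, dimension, and embeddings}

With finitely many labels and predictions, consistency is equivalent to the following condition \citep{ra16}.
We use the notation $L(u;w)$ and $\risk L(w)=\inf_uL(u;w)$ for surrogates as well.

\begin{definition}[Calibration and dimension]
Let $\mathcal C\subseteq\reals^d$ be convex, let $L:\mathcal C\times\Y_U\to\reals_+$ be convex in its first argument, and let $\psi:\mathcal C\to D^U$.
The pair $(L,\psi)$ is \emph{calibrated} for $\ell$ if, for every $p\in\Delta(\Y_U)$,
\[
  \inf\{L(u;p):\psi(u)\notin\opt(p)\}>\risk L(p)~.
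\]
The \emph{convex calibration dimension} $\cc(\ell)$ is the least $d$ for which such a pair exists.
\end{definition}

A training example might carry several annotations, so that its loss is $\ell(\cdot;w)$ for some weighting $w$.
Adding finitely many such labels does not change the dimension, since we can assign them the surrogate $L(\cdot;w)$.

Define the \emph{tie rank} of $w$ to be the dimension of the span of the vectors $\ell(x,\cdot)-\ell(x',\cdot)$ for $x,x'\in\opt(w)$, each restricted to the support of $w$.
The next lemma restates the feasible subspace bound.

\begin{lemma}[\citealp{ra16}]\label{lem:tie-rank}
The tie rank of every weighting on $[k]$ is at most $\cc(\ell_k^\F)$.
\end{lemma}

A surrogate on $\reals^d$ is \emph{polyhedral} if each $L(\cdot,y)$ is a maximum of finitely many affine functions.
\citet{ffw24} show that such a surrogate \emph{embeds} a discrete loss, in their sense, exactly when the two Bayes risks coincide.
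We use this equality as the definition of embedding, and construct our link directly.

\section{Merging predictions determines the dimension}\label{sec:main}

We first isolate the feature of the Lov\'asz hinge that we will generalize.
Consider $\F_{h,1/2}$.
By \citet[\S~3]{ffn25}, half the Lov\'asz hinge is a convex function $H_s:\reals^r\to\reals$ that agrees with $f_s$ on $\{-1,0,1\}^r$.
Their affine decomposition shows, in particular, that $H_s$ is affine on the segment from any point of $\{-1,0,1\}^r$ to a point obtained from it by zeroing some coordinates.

There are two natural ways to combine values $a,b\in\{-1,0,1\}$.
Let $a\sqcap b$ equal $a$ if $a=b$ and $0$ otherwise, and let $a\sqcup b=\mathrm{sign}(a+b)$.
Applied coordinatewise, they satisfy $(v\sqcap v')+(v\sqcup v')=v+v'$, and $v\sqcap v'$ is obtained from $v\sqcup v'$ by zeroing coordinates.
Hence
\begin{equation}\label{eq:bisub}
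  f_s(v\sqcap v')+f_s(v\sqcup v')=2H_s\Bigl(\frac{v+v'}{2}\Bigr)\leq f_s(v)+f_s(v')~.
\end{equation}
This inequality is known as bisubmodularity \citep{qi88}.
It says that two predictions can be merged item by item, at no cost on average, \emph{without knowing which prediction proposed which value}.
For a general family, we measure how much of that knowledge a merge must retain.

\begin{definition}[Merge rule]
A \emph{merge rule} for $\F$ is a distribution $\omega$ over operations $g:D^2\to D$ that are idempotent, meaning $g(a,a)=a$ for all $a$, such that
\begin{equation}\label{eq:merge}
  \E_{g\sim\omega}f(g(x,x'))\leq\tfrac12\bigl(f(x)+f(x')\bigr)\quad\text{for all }f\in\F\text{ and }x,x'\in D^r~.
\end{equation}
Here $g$ is applied coordinatewise.
\end{definition}

In the terminology of \citet{ccj06}, merge rules are the idempotent binary fractional polymorphisms.
For a partition $\theta$ of $D$, write $a\sim_\theta b$ when $a$ and $b$ lie in the same class.
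Let $\G_\theta$ be the set of idempotent operations with $g(a,b)\sim_\theta g(b,a)$ for all $a,b$.

\begin{definition}[Exponent]
A partition $\theta$ is \emph{admissible} if some merge rule is supported on $\G_\theta$.
Let $\deg_\theta\F$ be the largest degree of any $f\in\F$ restricted to a product of $r$ classes of $\theta$, not necessarily distinct.
The \emph{exponent} of a core $\F$ with $|D|\geq2$ is
\[
  e(\F)=\max\Bigl\{1,\ \min_{\theta\text{ admissible}}\deg_\theta\F\Bigr\}~.
\]
\end{definition}

The partition with one class is always admissible, by choosing uniformly between the two projections $\pi_1(a,b)=a$ and $\pi_2(a,b)=b$.
Thus $1\leq e(\F)\leq r$.
At the other extreme, the partition into singletons has degree $0$, and eq.~\eqref{eq:bisub} shows that it is admissible for $\F_{h,1/2}$.

\begin{theorem}\label{thm:main}
Let $\F$ be any finite family, and reduce it to a core $\F'$.
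If only one value remains, then $\cc(\ell_k^\F)=0$ for all $k$.
Otherwise let $e=e(\F')$.
There is a constant $C$, depending only on $\F$, such that for all $k$,
\[
  \binom{\lfloor k/C\rfloor}{e}\ \leq\ \cc(\ell_k^\F)\ \leq\ \sum_{j=1}^e\binom kj(|D|-1)^j~.
\]
In particular $\cc(\ell_k^\F)=\Theta(k^e)$.
The upper bound is attained by a polyhedral surrogate that embeds $\ell_k^\F$.
\end{theorem}

The proof occupies \S~\ref{sec:ties}--\ref{sec:lower}.
For rational costs, the exponent is computable.
Admissibility of $\theta$ is the feasibility of the linear system~\eqref{eq:merge}.
Redundancy of a value $a$ is also a linear system: it holds if and only if some random map $\beta:D\to D\setminus\{a\}$ satisfies $\E f(\beta\circ x)\leq f(x)$ for all $f$ and $x$.
Indeed, such a map turns optimal predictions into optimal predictions avoiding $a$.
The converse is the minimax theorem on the item set $D$, comparing predictions that avoid $a$ with the identity map.

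\section{The structure of ties}\label{sec:ties}

The inconsistency proof of \citet{ffn25} relies on a label distribution that is unchanged when any one item is negated.
A general local loss has no symmetry among its values, but it is always symmetric in its items.
We therefore replace a single item by a block of items, and negation by a group that permutes the block.

\subsection{Symmetry produces independent ties}

\begin{lemma}\label{lem:copies}
Let a finite group $G$ act on a finite set $U$, let $q$ be a $G$-invariant weighting on $U$, and let $n\geq1$ and $N=n|D|^{|U|}$.
There are a prediction $\xi\in\opt(q)$ and a positive weighting $w$ on $[N]\times U$ with the following property.
For all $\sigma_1,\ldots,\sigma_n\in G$, some $x\in\opt(w)$ satisfies
\[
  x_{(t,c)}=\xi(\sigma_tc)\quad\text{for all }t\in[n]\text{ and }c\in U~.
\]
\end{lemma}
\begin{proof}
Let $q^t$ be the copy of $q$ on the block $\{t\}\times U$, and let $\mathbf 1$ give weight one to every label on $[N]\times U$.
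Set $w=K\sum_tq^t+\mathbf 1$.
For large $K$, eq.~\eqref{eq:priority} shows that every $x\in\opt(w)$ restricts to an element of $\opt(q)$ on each block.
Fix such an $x$.
By the pigeonhole principle, at least $n$ of its $N$ restrictions are equal to a single $\xi$.

The weighting $w$ is invariant under permutations of the blocks, so we may assume that these are the first $n$ blocks.
It is also invariant under $(t,c)\mapsto(t,\sigma_tc)$ for any $\sigma_1,\ldots,\sigma_N\in G$.
Composing $x$ with this permutation gives the required optimal prediction.
\end{proof}

\subsection{Independent ties have low degree}

Positivity of $w$ matters because it forces a merge rule to be tight on every label, including the labels that span several blocks.

\begin{lemma}\label{lem:closed}
Let $\omega$ be a merge rule, $w$ a weighting, and $x,x'\in\opt(w)$.
Then $g(x,x')\in\opt(w)$ for all $g\in\supp\,\omega$, and $\E_{g\sim\omega}\ell(g(x,x'),y)=\frac12(\ell(x,y)+\ell(x',y))$ whenever $w_y>0$.
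\end{lemma}
\begin{proof}
Summing eq.~\eqref{eq:merge} over labels with weights $w_y$ gives $\E_g\ell(g(x,x');w)\leq\risk\ell(w)$.
No prediction has loss below $\risk\ell(w)$.
Hence every $g(x,x')$ is optimal, and every inequality with positive weight is an equality.
\end{proof}

\begin{lemma}\label{lem:low-degree}
Let $\theta$ be admissible with $\deg_\theta\F\leq e$, where $e\geq1$.
Let $w$ be a positive weighting, let $i_1,\ldots,i_r$ be items, and set $O=\{(x_{i_1},\ldots,x_{i_r}):x\in\opt(w)\}$.
Then every $f\in\F$ has degree at most $e$ on every product set contained in $O$.
\end{lemma}
\begin{proof}
Let $\omega$ be a merge rule supported on $\G_\theta$.
By Lemma~\ref{lem:closed}, the set $O$ is closed under every $g\in\supp\,\omega$, and eq.~\eqref{eq:merge} is an equality for $x,x'\in O$.

Suppose the claim fails for $f$.
By Lemma~\ref{lem:degree}, there is a nonzero mixed difference $\partial_Sf(a,b)$ of order $e+1$ with all corners in $O$.
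Among all such differences, choose one that maximizes the number of $j\in S$ with $a_j\sim_\theta b_j$.
If this relation held for all $j\in S$, the corners would lie in a product of classes, contradicting $\deg_\theta\F\leq e$.
Since $|S|\geq2$, we may therefore choose a two-element set $J\subseteq S$ containing an index at which the relation fails.

For $g\in\supp\,\omega$, define $(a^g_j,b^g_j)=(g(a_j,b_j),g(b_j,a_j))$ for $j\in J$, and $(a^g_j,b^g_j)=(a_j,b_j)$ for $j\notin J$.
As $g$ is idempotent,
\[
  [a^g,b^g]_T=g\bigl([a,b]_T,\,[a,b]_{T\triangle J}\bigr)\quad\text{for all }T\subseteq S~,
\]
where $\triangle$ is the symmetric difference.
The new corners thus lie in $O$.
Moreover, $|T|$ and $|T\triangle J|$ have the same parity, so
\[
  \E_{g\sim\omega}\,\partial_Sf(a^g,b^g)
  =\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\frac{f([a,b]_T)+f([a,b]_{T\triangle J})}{2}
  =\partial_Sf(a,b)\neq0~.
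\]
Hence $\partial_Sf(a^g,b^g)\neq0$ for some $g\in\supp\,\omega$.
But $a_j^g\sim_\theta b_j^g$ for both $j\in J$, and the other pairs are unchanged, which contradicts maximality.
\end{proof}

Together, these lemmas give the property that we need to design a surrogate.

\begin{proposition}\label{prop:orbits}
Let $\theta$ be admissible with $\deg_\theta\F\leq e$, where $e\geq1$.
Let a finite group $G$ act on $U$, and let $q$ be a $G$-invariant weighting.
Then there is $\xi\in\opt(q)$ such that, for all $c_1,\ldots,c_r\in U$, every $f\in\F$ has degree at most $e$ on $\xi(Gc_1)\times\cdots\times\xi(Gc_r)$.
\end{proposition}
\begin{proof}
Take $\xi$ and $w$ from Lemma~\ref{lem:copies} with $n=r$.
The projection of $\opt(w)$ to the items $(1,c_1),\ldots,(r,c_r)$ contains the stated product, so Lemma~\ref{lem:low-degree} applies.
\end{proof}

\section{The marginal envelope embeds the target}\label{sec:upper}

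Throughout this section, $e\geq1$ and some admissible $\theta$ has $\deg_\theta\F\leq e$.
We do not need $\F$ to be a core.
Fix $k$, and write $\ell=\ell_k^\F$ and $\Y=\Y_{[k]}$.
We define a convex extension of $\ell$, show that it has the right Bayes risk, and then construct the link.

\subsection{The marginal envelope}

Fix a reference value $a_0\in D$.
Let $\Phi(x)$ list the indicators $\ind{x_I=a}$ for all $I\subseteq[k]$ with $1\leq|I|\leq e$ and all $a\in(D\setminus\{a_0\})^I$.
Thus $\Phi(x)\in\reals^d$ with
\begin{equation}\label{eq:d}
  d=\sum_{j=1}^e\binom kj(|D|-1)^j~.
\end{equation}
Write $\Phi(\nu)=\E_{x\sim\nu}\Phi(x)$.
Since $\ind{x_i=a_0}=1-\sum_{a\neq a_0}\ind{x_i=a}$, the vector $\Phi(\nu)$ determines the marginal of $\nu$ on every set of at most $e$ items.

\begin{definition}[Marginal envelope]
On the polytope $\M=\Phi(\Delta(D^k))$, the \emph{marginal envelope of order $e$} is
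\[
  \bar L(u,y)=\min\{\ell(\nu,y):\nu\in\Delta(D^k),\ \Phi(\nu)=u\}~.
\]
\end{definition}

Each $\bar L(\cdot,y)$ is the value of a linear program as a function of its right-hand side, so it is convex and piecewise affine with finitely many pieces.
For $D=\{0,1\}$, $e=1$, and submodular costs, it is the Lov\'asz extension \citep{lovasz83}.

\subsection{The Bayes risks agree}

The envelope lets each label choose its own distribution $\nu$, which could make the Bayes risk too small.
We now show that it does not.
The passage to the item set $D^M$ below is borrowed from the analysis of the basic linear programming relaxation \citep{ktz15}.
Proposition~\ref{prop:orbits} takes the place of the symmetric operations used there.

\begin{proposition}\label{prop:risk}
For every weighting $w$ on $[k]$, we have $\min_{u\in\M}\bar L(u;w)=\risk\ell(w)$.
\end{proposition}
\begin{proof}
Let $V=\min_{u\in\M}\bar L(u;w)$.
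Since $\bar L(\Phi(x),y)\leq\ell(x,y)$, we have $V\leq\risk\ell(w)$.

For the converse, note that $V$ is the minimum of $\sum_yw_y\ell(\nu_y,y)$ over all tuples of distributions $(\nu_y)_{y\in\Y}$ for which $\Phi(\nu_y)$ does not depend on $y$.
These tuples form a polytope with rational vertices, so some minimizer is rational.
Let $M$ be a common denominator of its entries.
Then $\nu_y$ is the law of a uniformly random row of an $M\times k$ array, whose columns we call $c_1^y,\ldots,c_k^y\in D^M$.
Fix one of these arrays as a reference, and call its columns $c_1,\ldots,c_k$.
Let the symmetric group $G$ on $[M]$ act on $U=D^M$ by permuting coordinates.
Equality of marginals means that
\begin{equation}\label{eq:align}
  \text{for all $y$ and all $I\subseteq[k]$ with $|I|\leq e$, some $\rho\in G$ has $\rho c_i^y=c_i$ for all $i\in I$.}
\end{equation}

We now treat the columns as items.
For each $y=(f,i_1,\ldots,i_r)\in\Y$ and $\sigma\in G$, add weight $w_y/M!$ to the label $(f,\sigma c^y_{i_1},\ldots,\sigma c^y_{i_r})$.
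The result is a $G$-invariant weighting $q$ on $U$.
With $\sigma$ uniform on $G$, every $\xi\in D^U$ satisfies
\begin{equation}\label{eq:q}
  \ell(\xi;q)=\sum_{y=(f,i_1,\ldots,i_r)}w_y\,\E_\sigma f\bigl(\xi(\sigma c^y_{i_1}),\ldots,\xi(\sigma c^y_{i_r})\bigr)~.
\end{equation}
If $\xi$ returns the first entry of each column, the expectation in eq.~\eqref{eq:q} is $\ell(\nu_y,y)$.
Hence $\risk\ell(q)\leq V$.

Next take $\xi\in\opt(q)$ from Proposition~\ref{prop:orbits}, and fix $y=(f,i_1,\ldots,i_r)$.
Since $e\geq1$, eq.~\eqref{eq:align} gives $Gc_i^y=Gc_i$ for every $i$.
On $\xi(Gc_{i_1})\times\cdots\times\xi(Gc_{i_r})$ we can write $f=\sum_Sf_S$, where $S$ ranges over subsets of $[r]$ of size at most $e$, and $f_S$ depends only on the arguments in $S$.
For each $S$, apply eq.~\eqref{eq:align} to $I=\{i_j:j\in S\}$.
As $\sigma\rho$ is uniform whenever $\sigma$ is,
\[
  \E_\sigma f_S\bigl((\xi(\sigma c^y_{i_j}))_{j\in S}\bigr)=\E_\sigma f_S\bigl((\xi(\sigma c_{i_j}))_{j\in S}\bigr)~.
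\]
Summing over $S$, we may replace each column $c_i^y$ in eq.~\eqref{eq:q} by the reference column $c_i$.
Defining $x^\sigma\in D^k$ by $x_i^\sigma=\xi(\sigma c_i)$, we conclude
\[
  \risk\ell(w)\leq\E_\sigma\ell(x^\sigma;w)=\ell(\xi;q)=\risk\ell(q)\leq V~.\qedhere
\]
\end{proof}

\subsection{Constructing a calibrated link}

It remains to extend the envelope to all of $\reals^d$ and to decode it.
Let $\Lambda$ be a common Lipschitz constant for the functions $\bar L(\cdot,y)$ on $\M$, with respect to $\|\cdot\|_1$.
Define
\[
  L(u,y)=\min_{v\in\M}\bigl\{\bar L(v,y)+2\Lambda\|u-v\|_1\bigr\}~,\qquad u\in\reals^d~.
\]
This function is finite and nonnegative, and it is polyhedral because partial minimization preserves polyhedrality.

\begin{theorem}\label{thm:upper}
The surrogate $L$ embeds $\ell$.
Moreover, there is a Borel link $\psi:\reals^d\to D^k$ such that, for all $u$ and all weightings $w$,
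\begin{equation}\label{eq:regret}
  \ell(\psi(u);w)-\risk\ell(w)\leq(|\Y|+1)\bigl(L(u;w)-\risk L(w)\bigr)~.
\end{equation}
In particular, $(L,\psi)$ is calibrated for $\ell$.
\end{theorem}
\begin{proof}
Given $u$, let $\bar u$ be a point of $\M$ nearest to $u$ in $\|\cdot\|_1$.
Every $v\in\M$ has $\|\bar u-v\|_1\leq2\|u-v\|_1$, so $L(u,y)\geq\bar L(\bar u,y)$ for all $y$.
Since also $L\leq\bar L$ on $\M$, Proposition~\ref{prop:risk} gives $\risk L=\risk\ell$.

By the minimax theorem, for each $u$,
\[
  \min_{\nu\in\Delta(D^k)}\max_{y\in\Y}\bigl(\ell(\nu,y)-L(u,y)\bigr)=\max_{p\in\Delta(\Y)}\bigl(\risk\ell(p)-L(u;p)\bigr)\leq0~.
\]
Thus some $\nu$ satisfies $\ell(\nu,\cdot)\leq L(u,\cdot)$.
By Carath\'eodory's theorem, we may take it to have at most $|\Y|+1$ atoms.
Call $x$ \emph{eligible} for $u$ if some $\nu$ with $\ell(\nu,\cdot)\leq L(u,\cdot)$ has $\nu(x)\geq1/(|\Y|+1)$.
Let $\psi(u)$ be the first eligible prediction in a fixed order.
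Each $x$ is eligible on a closed set, so $\psi$ is Borel.
If $\nu$ witnesses that $x=\psi(u)$ is eligible, then
\[
  L(u;w)-\risk L(w)\geq\sum_{x'}\nu(x')\bigl(\ell(x';w)-\risk\ell(w)\bigr)\geq\frac{\ell(x;w)-\risk\ell(w)}{|\Y|+1}~,
\]
which is eq.~\eqref{eq:regret}.
Calibration follows because there are finitely many predictions.
\end{proof}

\section{Tightness of the dimension}\label{sec:lower}

We now show that no convex surrogate improves on the marginal envelope by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $\F$ be a core with $|D|\geq2$, and let $e=e(\F)$.
There is a constant $C$ such that, for every $k$, some weighting on $[k]$ has tie rank at least $\binom{\lfloor k/C\rfloor}{e}$.
\end{theorem}

The proof uses three lemmas.
The first handles $e=1$.
The second is a standard property of cores \citep[cf.][]{tz16}, which we reprove in \S~\ref{app:proofs}.
An \emph{automorphism} of $\F$ is a bijection $\beta:D\to D$ with $f(\beta\circ x)=f(x)$ for all $f\in\F$ and $x\in D^r$.

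\begin{lemma}\label{lem:one-tie}
If $\F$ is a core with $|D|\geq2$, then some positive weighting on $r|D|$ items has tie rank at least one.
\end{lemma}

\begin{lemma}\label{lem:rigid}
If $\F$ is a core, then there is a weighting $q_0$ on the item set $D$ such that every element of $\opt(q_0)$ is an automorphism.
\end{lemma}

The third lemma builds a block with a symmetry of order two, which plays the role of a sign flip.
We cannot control which optimal prediction Lemma~\ref{lem:copies} selects, so the block must work for all of them.

\begin{lemma}\label{lem:block}
Let $\F$ be a core with $e=e(\F)\geq2$.
There are a finite set $U$, an involution $\tau$ of $U$, and a $\tau$-invariant weighting $q$ with the following property.
For every $\xi\in\opt(q)$, there are $f\in\F$, a set $S\subseteq[r]$ of size $e$, and $c_1,\ldots,c_r\in U$ such that $\tau c_j=c_j$ for $j\notin S$, and
\[
  \partial_Sf(a,b)\neq0\quad\text{for }a_j=\xi(c_j),\ b_j=\xi(\tau c_j)~.
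\]
\end{lemma}
\begin{proof}
An operation $g:D^2\to D$ is a prediction on the item set $D^2$.
From this point of view, eq.~\eqref{eq:merge} says that $\E_g\ell(g,y)\leq\frac12(\ell(\pi_1,y)+\ell(\pi_2,y))$ for all $y\in\Y_{D^2}$.
For each inadmissible $\theta$, the minimax theorem therefore gives a weighting $q_\theta$ on $D^2$ with
\[
  \ell(g;q_\theta)>\tfrac12\bigl(\ell(\pi_1;q_\theta)+\ell(\pi_2;q_\theta)\bigr)\quad\text{for all }g\in\G_\theta~.
\]
Let $\tau(a,b)=(b,a)$.
Composition with $\tau$ preserves $\G_\theta$ and exchanges the projections.
We may thus replace $q_\theta$ by $q_\theta+\tau_*q_\theta$, after which it is $\tau$-invariant and satisfies
\begin{equation}\label{eq:certificate}
  \ell(g;q_\theta)>\ell(\pi_1;q_\theta)\quad\text{for all }g\in\G_\theta~.
\end{equation}

Form $U$ from one copy of $D^2$ for each inadmissible $\theta$, with all copies glued along the diagonal, which we identify with $D$.
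Let $\tau$ act on every copy.
Place $q_\theta$ on copy $\theta$, place the weighting $q_0$ of Lemma~\ref{lem:rigid} on the diagonal, and set $q=Kq_0+\sum_\theta q_\theta$.
This weighting is $\tau$-invariant.
For large $K$, eq.~\eqref{eq:priority} shows that every $\xi\in\opt(q)$ restricts to an automorphism $\beta$ on the diagonal.

Fix such a $\xi$.
Replacing it by $\beta^{-1}\circ\xi$ changes neither its losses nor the mixed differences in the statement, so assume that $\xi$ is the identity on the diagonal.
Its restriction $\xi_\theta$ to copy $\theta$ is then idempotent.
We claim that $\xi_\theta\notin\G_\theta$.
Otherwise we could replace $\xi_\theta$ by $\pi_1$, which leaves the diagonal and the other copies unchanged, and lowers the loss by eq.~\eqref{eq:certificate}.

Let $\theta^*$ be the finest partition with $\xi(c)\sim_{\theta^*}\xi(\tau c)$ for all $c\in U$.
If $\theta^*$ were inadmissible, it would have its own copy, and we would have $\xi_{\theta^*}\in\G_{\theta^*}$, contrary to the claim.
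Hence $\theta^*$ is admissible, and $\deg_{\theta^*}\F\geq e$.
By Lemma~\ref{lem:degree}, some $f\in\F$ has a nonzero mixed difference $\partial_Sf(a,b)$ of order $e$ with $a_j\sim_{\theta^*}b_j$ for all $j\in S$.

For $j\in S$, the values $a_j$ and $b_j$ are joined by a path whose steps have the form $(\xi(c),\xi(\tau c))$.
With the other pairs held fixed, the mixed difference telescopes into a sum over the steps of this path, and some term is nonzero.
Treating each $j\in S$ in turn, we may assume that $(a_j,b_j)=(\xi(c_j),\xi(\tau c_j))$ for some $c_j\in U$.
For $j\notin S$, the difference does not involve $b_j$, and we let $c_j$ be the diagonal item $a_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Items that occur in no label of positive weight do not affect the tie rank, so we may use fewer than $k$ items.
If $e=1$, let $C=r|D|$, and place $\lfloor k/C\rfloor$ copies of the weighting from Lemma~\ref{lem:one-tie} on disjoint sets of items.
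Each copy contributes a nonzero difference vector, and these vectors have disjoint supports.

If $e\geq2$, take $U,\tau,q$ from Lemma~\ref{lem:block}.
Let $C=|U|\,|D|^{|U|}$ and $n=\lfloor k/C\rfloor$, where we may assume $n\geq e$.
Lemma~\ref{lem:copies}, for the group generated by $\tau$, gives $\xi\in\opt(q)$ and a positive weighting $w$ on $nC$ items.
For each $z\in\{0,1\}^n$ it also gives $x^z\in\opt(w)$ with $x^z_{(t,c)}=\xi(\tau^{z_t}c)$ for $t\in[n]$.

Take $f,S,c_1,\ldots,c_r$ from Lemma~\ref{lem:block} for this $\xi$.
For each $T\subseteq[n]$ of size $e$, fix a bijection $j\mapsto t_j$ from $S$ to $T$, set $t_j=1$ for $j\notin S$, and define the label
\[
  y_T=\bigl(f,(t_1,c_1),\ldots,(t_r,c_r)\bigr)~.
\]
The arguments outside $S$ are fixed by $\tau$, so $z\mapsto\ell(x^z,y_T)-\ell(x^0,y_T)$ is a multilinear polynomial in $(z_t)_{t\in T}$ alone.
Its coefficient on $\prod_{t\in T}z_t$ is $\partial_Sf(a,b)\neq0$, and this monomial occurs in none of the other polynomials.
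The $\binom ne$ polynomials are therefore linearly independent.
They are columns of the matrix with rows $\ell(x^z,\cdot)-\ell(x^0,\cdot)$, and every $y_T$ has positive weight, so the tie rank is at least $\binom ne$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The families $\F$ and $\F'$ have the same labels and the same Bayes risk, so every prediction that is optimal for $\F'$ is optimal for $\F$.
If one value remains, a constant prediction is always optimal, and $d=0$ suffices.
Otherwise, the surrogate and link of Theorem~\ref{thm:upper} for $\F'$ also serve for $\F$.
The tie rank of a weighting under $\F$ is at least its tie rank under $\F'$, so Theorem~\ref{thm:lower} and Lemma~\ref{lem:tie-rank} give the lower bound.
\end{proof}

\section{Consequences for structured prediction}\label{sec:consequences}

\subsection{Binary items}

For binary items, the Lov\'asz extension accounts for every nontrivial case in which the dimension grows more slowly than the rank.

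\begin{corollary}\label{cor:binary}
Let $D=\{0,1\}$, and suppose that neither constant tuple minimizes every $f\in\F$.
Then $\F$ is a core, and the partition into singletons is admissible if and only if every $f\in\F$ is submodular.
In that case $\cc(\ell_k^\F)=\Theta(k)$.
Otherwise $\cc(\ell_k^\F)=\Theta(k^e)$, where $e$ is the largest degree of a function in $\F$.
\end{corollary}
\begin{proof}
If one value were redundant, the other constant tuple would minimize every $f$, so $\F$ is a core.
The only commutative idempotent operations are $\min$ and $\max$.
Suppose a merge rule gives them probabilities $\lambda$ and $1-\lambda$.
For $x\leq x'$, eq.~\eqref{eq:merge} reads $(\lambda-\frac12)(f(x)-f(x'))\leq0$.
If $\lambda\neq\frac12$, all the functions are monotone in the same direction, contrary to the hypothesis.
If $\lambda=\frac12$, eq.~\eqref{eq:merge} is the definition of submodularity.
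The only other partition has one class, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{The running examples}

For a single multiclass prediction, \citet{rta15} suspected that abstention becomes harder once its price exceeds $1/2$.
In the structured setting there is a sharp transition at exactly this price, which is the one charged by the Lov\'asz hinge.

\begin{corollary}\label{cor:price}
For $\F=\F_{h,\alpha}$, we have $\cc(\ell_k^\F)=\Theta(k)$ if $0<\alpha\leq\frac12$, and $\cc(\ell_k^\F)=\Theta(k^{\deg h})$ if $\frac12<\alpha\leq1$.
\end{corollary}
\begin{proof}
Consider the two labels that repeat one item $r$ times with a constant annotation.
At the values $(-1,0,1)$, their losses are $h([r])\cdot(1,\alpha,0)$ and $h([r])\cdot(0,\alpha,1)$.
Hence the core retains both $-1$ and $1$, and the dimension is $\Omega(k)$.

Let $\alpha\leq\frac12$.
Then $f_s$ is $2\alpha$ times its counterpart at price $\frac12$, plus $(1-2\alpha)h(W(v))$, where $W(v)=\{j:v_js_j<0\}$.
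We have $W(v\sqcap v')=W(v)\cap W(v')$ and $W(v\sqcup v')\subseteq W(v)\cup W(v')$.
As $h$ is increasing and submodular, eq.~\eqref{eq:bisub} now shows that the uniform distribution on $\{\sqcap,\sqcup\}$ is a merge rule.
Both operations are commutative, so Theorem~\ref{thm:upper} applies with $e=1$.

Let $\alpha>\frac12$.
Every $f_s$ has degree at most $\deg h$, so the exponent is at most $\deg h$, and we may assume $\deg h\geq2$.
The sum of the two labels above is minimized exactly on $\{-1,1\}$.
By Lemma~\ref{lem:closed}, every merge rule of the core therefore restricts to this set.
If an admissible partition separated $-1$ from $1$, the restricted operations would be commutative.
By Corollary~\ref{cor:binary}, every $f_s$ would then be submodular on $\{-1,1\}^r$.
Negating $s_j$ negates the mixed differences of order two that involve $j$, so all of them would vanish, contradicting $\deg h\geq2$.
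Thus every admissible $\theta$ has $-1\sim_\theta1$, and its degree is at least $\deg h$.
\end{proof}

For example, if $h(S)=\ind{S\neq\emptyset}$, any increase in the price beyond $1/2$ moves the dimension from $\Theta(k)$ to $\Theta(k^r)$.
The second example shows that, with three values, the exponent can lie anywhere between these extremes.

\begin{corollary}\label{cor:grades}
For $\F=\F_{m,r}$, we have $\cc(\ell_k^\F)=\Theta(k^m)$.
\end{corollary}
\begin{proof}
The functions $a$, $f(a,\ldots,a)$, and $2-a$ are uniquely minimized at $0$, $1$, and $2$ respectively, so $\F$ is a core.
Define idempotent operations $g$ and $g'$ as follows.
They are the two projections on $\{0,1\}^2$, they are $\min$ and $\max$ on $\{1,2\}^2$, and both send $(0,2)$ and $(2,0)$ to $1$.

We check that the uniform distribution on $\{g,g'\}$ is a merge rule.
The identity $g(a,b)+g'(a,b)=a+b$ handles the two linear functions.
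For $f$ and $f'$, compare the total cost of $x,x'$ with that of $g(x,x'),g'(x,x')$.
If $\{x_j,x'_j\}=\{0,2\}$ for some $j$, the sums of absolute values fall by at least $2$, and the remaining terms rise by at most $2$.
Otherwise these sums and the indicators $\ind{x_j\geq1}$ are unchanged.
The indicators $\ind{x_j=2}$ are replaced by their minimum and maximum, and $1-\prod_jz_j$ is submodular on $\{0,1\}^r$.
Hence $\theta=\{\{0,1\},\{2\}\}$ is admissible, and it has $\deg_\theta\F=m$.

Conversely, $f(a,\ldots,a)+(r-1)a$ is minimized exactly on $\{0,1\}$, so every merge rule restricts to this set by Lemma~\ref{lem:closed}.
The restricted family satisfies the hypothesis of Corollary~\ref{cor:binary}, and $f$ is not submodular on $\{0,1\}^r$.
Every admissible partition therefore joins $0$ and $1$, and has degree at least $m$.
\end{proof}

\subsection{Linear dimension and tractability}

The definition of $\cc$ places no computational restriction on the surrogate or the link.
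It nonetheless detects the boundary of tractability.
We use the theorem of \citet{tz16} that computing $\risk\ell(w)$ is NP-hard for every finite rational-valued core that has no merge rule supported on commutative operations.

\begin{corollary}\label{cor:np}
Let $\F$ be rational-valued.
Either $\cc(\ell_k^\F)=O(k)$ and $\risk\ell(w)$ is computable in polynomial time for rational $w$, or $\cc(\ell_k^\F)=\Omega(k^2)$ and computing $\risk\ell(w)$ is NP-hard.
\end{corollary}
\begin{proof}
Pass to a core, which we may assume has at least two values.
If $e\geq2$, the partition into singletons is inadmissible, and the cited theorem applies.
If $e=1$, Proposition~\ref{prop:risk} expresses $\risk\ell(w)$ as a linear program in the marginals of single items and one distribution $\nu_y$ per label.
Each $\nu_y$ need only be specified on the items of $y$, since the other items can be drawn independently from their marginals.
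The program then has polynomial size.
\end{proof}

\subsection{Unbounded arity}

The dimension in eq.~\eqref{eq:d} does not depend on $r$ or $|\F|$.
The classification therefore extends to infinite families, such as the structured abstain losses of all polymatroids of all arities.
For such a family we use finitely supported weightings, and read $\deg_\theta\F$ as a supremum, so that $e(\F)$ may be infinite.

\begin{corollary}
Let $\F$ be a core with $|D|\geq2$, possibly infinite and of unbounded arity.
If $e=e(\F)$ is finite, then $\cc(\ell_k^{\F_0})\leq\sum_{j=1}^e\binom kj(|D|-1)^j$ for all $k$ and all finite $\F_0\subseteq\F$.
Conversely, for each positive integer $m\leq e(\F)$, some finite $\F_0\subseteq\F$ has $\cc(\ell_k^{\F_0})=\Omega(k^m)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper}.
For the second, note that $\Delta(\G_\theta)$ is compact and the constraints~\eqref{eq:merge} are closed.
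Each inadmissible partition is thus already inadmissible for a finite subfamily.
Let $\F_0$ contain these subfamilies, and the finitely many functions needed to witness that no value is redundant.
If $m\geq2$, include also a function witnessing $\deg_\theta\F\geq m$ for each admissible $\theta$.
Then $\F_0$ is a finite core with $e(\F_0)\geq m$, and Theorem~\ref{thm:main} applies.
\end{proof}

Our results determine the order of the dimension but not its leading constant, and the constant $C$ in our proof is very large.
The lower bound also requires that labels may concern arbitrary tuples of items; on a fixed sparse graph, only the upper bound carries over.
Finally, when $e\geq2$ and the costs are rational, the marginal envelope inherits the NP-hardness of the target's Bayes risk.
We leave open whether dimension $O(k^e)$ can always be attained by a surrogate that is efficient to minimize, with all of the hardness confined to the link.

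\begin{thebibliography}{99}

\bibitem[Cohen et~al.(2006)]{ccj06}
D.~Cohen, M.~Cooper, and P.~Jeavons.
An algebraic characterisation of complexity for valued constraints.
In \emph{Principles and Practice of Constraint Programming}, 2006.

\bibitem[Duchi et~al.(2010)]{dmj10}
J.~Duchi, L.~Mackey, and M.~Jordan.
On the consistency of ranking algorithms.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Finocchiaro et~al.(2020)]{ffw20}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
Embedding dimension of polyhedral losses.
In \emph{Conference on Learning Theory}, pages 1558--1585, 2020.

\bibitem[Finocchiaro et~al.(2021)]{ffw21}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
Unifying lower bounds on prediction dimension of convex surrogates.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Finocchiaro et~al.(2024)]{ffw24}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
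An embedding framework for the design and analysis of consistent polyhedral surrogates.
\emph{Journal of Machine Learning Research}, 25:1--60, 2024.

\bibitem[Finocchiaro et~al.(2025)]{ffn25}
J.~Finocchiaro, R.~Frongillo, and E.~Nueve.
Structured prediction with abstention via the Lov\'asz hinge.
arXiv:2505.06446, 2025.

\bibitem[Huber et~al.(2014)]{hkp14}
A.~Huber, A.~Krokhin, and R.~Powell.
Skew bisubmodularity and valued CSPs.
\emph{SIAM Journal on Computing}, 43(3), 2014.

\bibitem[Jansen and W{\l}odarczyk(2020)]{jw20}
B.~M.~P. Jansen and M.~W{\l}odarczyk.
Optimal polynomial-time compression for Boolean Max CSP.
In \emph{European Symposium on Algorithms}, 2020.

\bibitem[Kolmogorov et~al.(2015)]{ktz15}
V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y.
The power of linear programming for general-valued CSPs.
\emph{SIAM Journal on Computing}, 44(1), 2015.

\bibitem[Lov\'asz(1983)]{lovasz83}
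L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[Qi(1988)]{qi88}
L.~Qi.
Directed submodularity, ditroids and directed submodular flows.
\emph{Mathematical Programming}, 42, 1988.

\bibitem[Ramaswamy and Agarwal(2016)]{ra16}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Ramaswamy et~al.(2015)]{rta15}
H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal.
Consistent algorithms for multiclass classification with a reject option.
arXiv:1505.04137, 2015.

\bibitem[Thapper and \v{Z}ivn\'y(2016)]{tz16}
J.~Thapper and S.~\v{Z}ivn\'y.
The complexity of finite-valued CSPs.
\emph{Journal of the ACM}, 63(4), 2016.

\bibitem[Yu and Blaschko(2018)]{yb18}
J.~Yu and M.~B. Blaschko.
The Lov\'asz hinge: A novel convex surrogate for submodular losses.
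\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2018.

\bibitem[Zhang(2026a)]{zhang26f1}
M.~Zhang.
Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss.
arXiv:2608.08399, 2026.

\bibitem[Zhang(2026b)]{zhang26jac}
M.~Zhang.
Exponential convex calibration dimension for the multi-label Jaccard measure.
arXiv:2608.13549, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$D$, $\F$, $r$ & Values, cost functions, and their arity\\
$\Y_U=\F\times U^r$ & Labels on the item set $U$\\
$\risk\ell(w)$, $\opt(w)$ & Bayes risk and optimal predictions for a weighting $w$\\
$\rho_*w$ & Image of $w$ under a map $\rho$ of items\\
$\partial_Sf(a,b)$ & Mixed difference with corners $[a,b]_T$, $T\subseteq S$\\
$\G_\theta$ & Idempotent operations with $g(a,b)\sim_\theta g(b,a)$\\
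$\deg_\theta\F$, $e(\F)$ & Degree within the classes of $\theta$, and the exponent\\
$\Phi$, $\M$, $\bar L$ & Marginals of order $e$, their polytope, and the envelope\\
\bottomrule
\end{tabular}
\caption{Summary of notation.}
\end{table}

\subsection{Omitted proofs from \S~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Suppose a function depends on at most $e$ coordinates and $|S|=e+1$.
Then it ignores some $j\in S$, and the terms of its mixed difference cancel in pairs.
The forward direction follows by linearity.

Conversely, a mixed difference of order $m+1$ is the difference of two of order $m$.
If those of order $e+1$ vanish, so do all of higher order.
For fixed $a$, M\"obius inversion gives $f(b)=\sum_{S\subseteq[r]}\partial_Sf(a,b)$.
Only the terms with $|S|\leq e$ remain, and each depends only on $(b_j)_{j\in S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie-rank}]
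The zero weighting has tie rank zero, so normalize the weighting to a distribution $p$, and fix $x\in\opt(p)$.
Let $Q$ be the set of distributions for which $x$ is optimal.
Let $\mu$ be the dimension of the space of vectors $v$ with $p\pm\epsilon v\in Q$ for all sufficiently small $\epsilon>0$.
The feasible subspace bound of \citet{ra16} states that $\cc(\ell_k^\F)\geq|\supp\,p|-\mu-1$.

The space in question consists of the vectors supported on $\supp\,p$ that are orthogonal to the all-ones vector and to $\ell(x',\cdot)-\ell(x,\cdot)$ for every $x'\in\opt(p)$.
These differences are orthogonal to $p$, and the all-ones vector is not.
Hence, on $\supp\,p$, the all-ones vector lies outside their span, and $|\supp\,p|-\mu-1$ equals the tie rank.
\end{proof}

\subsection{Omitted proofs from \S~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:one-tie}]
Suppose that every positive weighting on $r|D|$ items has tie rank zero.
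Each positive weighting then has a unique optimal loss vector.
The regions on which the different loss vectors are optimal form a finite partition of the open positive orthant into relatively closed sets.
The orthant is connected, so one prediction $x$ is optimal for all positive weightings.
By continuity, it is optimal for every single label.

Some value $a$ occurs in $x$ at $r$ distinct items.
Considering the labels on these items, we find that $f(a,\ldots,a)=\min f$ for all $f\in\F$.
The constant prediction $a$ is then optimal for every weighting on every item set.
All other values are redundant, contradicting the assumption that $\F$ is a core with $|D|\geq2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For each $a\in D$, there is a weighting all of whose optimal predictions use $a$.
Placing these weightings on disjoint item sets gives a weighting $w$ whose optimal predictions are all surjective.
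Fix $x\in\opt(w)$, and let $w'=x_*w$, a weighting on $D$.
By eq.~\eqref{eq:push}, the identity map has loss $\risk\ell(w)$ under $w'$, so every $\beta\in\opt(w')$ has $\beta\circ x\in\opt(w)$.
Each such $\beta$ is therefore surjective, and hence a bijection.

Perturb $w'$ to a weighting $w''$ that avoids the finitely many hyperplanes on which two distinct loss vectors tie.
If the perturbation is small enough, then $\opt(w'')\subseteq\opt(w')$.
The elements of $\opt(w'')$ are thus bijections with a common loss vector.
Fix one of them, $\beta_0$, and set $q_0=(\beta_0)_*w''$.
As before, every $\beta\in\opt(q_0)$ has $\beta\circ\beta_0\in\opt(w'')$.
Hence $\beta$ is a bijection, and $f(\beta\circ\beta_0\circ z)=f(\beta_0\circ z)$ for all $f\in\F$ and $z\in D^r$.
Since $\beta_0$ is a bijection, $\beta$ is an automorphism.
\end{proof}

\end{document}
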